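# Information Races

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players of hidden grades act repeatedly and observe random states whose law depends on both grades and both actions. Each tries, by an adaptive strategy, to be the first to bring his uncertainty about the other's grade below a prescribed small level. We assume finitely many grades, finitely many observed actions open to all grades, and conditionally independent states whose log-likelihood ratios have positive means and finite variances. For each pair of grades, the winner is asymptotically decided by a critical ratio of the two logarithmic levels. If one player has only two possible grades, this ratio is given by a minimax formula extending that of Chernoff. If both have at least three, it is in general not a semialgebraic function of the divergences. For normal states, with three grades against eighteen, it is undecidable whether the ratio equals one. In these games no algorithm approximates the limiting probability of winning when one player has a sublinear head start.

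## 1. Introduction.

A player who does not know how strong his opponent is must find out before he can apply the solutions of game theory. Kai [8] proposed to regard this preliminary contest as a game in its own right. Each player has a hidden grade of power, and the actions generate random states. A player's payoff is the information he gains on the other's grade, less the information he gives away. For sequences of actions fixed in advance, Kai gave conditions under which a player obtains the full information in the limit.

When both players obtain it, the limiting payoff says nothing about how to play, and what matters is who learns first. Accordingly the last section of [8] leaves two problems. One is to find strategies that are optimal for the time of learning. The other is to let the players use what they have already learned.

We take the two problems together. Player P-1 finishes when his posterior entropy on the opponent's grade falls to $e^{-n'}$. Player P-2 finishes when his falls to $e^{-n}$. The first to finish wins, and we call this game an *information race*. An action is now both an experiment on the opponent and an obstacle to the opponent's experiments. Throughout, the action sets are finite and common to all grades, the states are conditionally independent, and every pair of actions is informative (A1 and A2 below).

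We show that each pair of grades has a critical ratio $\kappa$. For large $n$, P-1 can win with high probability if $n'\le\kappa n-C\sqrt n$, and P-2 can if $n'\ge\kappa n+C\sqrt n$. The main subject of the paper is the nature of this number, which changes abruptly between two grades and three.

- If either player has two possible grades, $\kappa$ is the minimax or maximin of a ratio of Kullback–Leibler divergences.
- For all other numbers of grades, no formula made of finitely many arithmetic operations, maxima and minima gives $\kappa$ for all arrays of divergences.
- With three grades against eighteen, and normal states with rational means, no algorithm decides whether $\kappa=1$. For $n'=n-n^{2/3}$ the value of the race always has a limit, but no algorithm approximates that limit within any fixed error less than $1/2$.

For a single experimenter, the optimal speed of sequential identification is given by Chernoff's maximin formula, however many hypotheses there are [6], [12]. Vijayan [16] describes the one-person problem with a fixed sample size by a differential game. Alvim et al. [1] study games in which only one side holds a secret, and Nica [11] solves a particular noiseless race.

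Our race reduces to a weak approachability problem in the sense of Blackwell [4], which Vieille [15] connected with differential games. The existence of $\kappa$ is proved by known means, chiefly the control with a guide of Krasovskii and Subbotin [9]. The formula for two grades corresponds to Blackwell's theorem on convex targets, and the general bounds accompanying it resemble those of Bardi and Osher [2]. On the negative side, approachability is known to be NP-hard [10]. Multidimensional mean-payoff games with Boolean objectives are undecidable when played on a graph [14]. A race has no graph in which a computation could be stored, since the same two-person experiment is repeated at every step. We show that rivalry alone can force a player to carry out a computation.

In section 2 we define the race, prove the existence of $\kappa$, and find it for two grades. In section 3 we prove the negative results. Section 4 notes what remains open.

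## 2. 2-person information races.

### 2.1. Definition and essential lemmas.

The grades $\theta_1\in\{1,\dots,m_1\}$ and $\theta_2\in\{1,\dots,m_2\}$, where $m_1,m_2\ge2$, are drawn with joint probabilities $p_{ij}>0$. Each player is told his own grade. At each time $t=1,2,\dots$ the players simultaneously choose actions $a_t\in A$ and $b_t\in B$ from finite sets, and a state $s_t$ occurs. Both observe the history $\xi_t=(a_\nu,b_\nu,s_\nu)_{\nu\le t}$. We assume:

**A1.** Given the past, the grades $(i,j)$ and the current actions $(a,b)$, the state has a positive density $f_{ij}(\cdot\,;a,b)$ with respect to a fixed $\sigma$-finite measure.

**A2.** If $(k,l)$ differs from $(i,j)$ in exactly one coordinate, then for every $(a,b)$ the variable $\log(f_{ij}/f_{kl})$ has positive mean and finite variance under $f_{ij}$.

A strategy of P-1 specifies probabilities $\sigma_i(a\mid\xi_{t-1})$, and a strategy of P-2 specifies probabilities $\tau_j(b\mid\xi_{t-1})$. We write $\Pr_{ij}$ for probability given the grades $(i,j)$.

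Let $H_1(t)$ be the entropy of the posterior law of $\theta_2$ given $(\theta_1,\xi_t)$, and define $H_2(t)$ symmetrically. Posteriors are computed from the strategies in use, so actions as well as states may betray a grade. For a real $n'$ and a positive integer $n$ put
$$T_1=\inf\{t:H_1(t)\le e^{-n'}\},\qquad T_2=\inf\{t:H_2(t)\le e^{-n}\}.$$
P-1 wins if $T_1<T_2$, and P-2 wins if $T_2<T_1$.

The *array* of the pair $(i,j)$ assigns to $(a,b)$ the vector $d(a,b)\in\mathbb R^r$, $r=m_1+m_2-2$, whose coordinates are the divergences
$$X_l=D(f_{ij}\,\|\,f_{il})\quad(l\ne j),\qquad Y_k=D(f_{ij}\,\|\,f_{kj})\quad(k\ne i).$$
For $z\in\mathbb R^r$, let $\underline X(z)$ be the least of its $X$-coordinates and $\underline Y(z)$ the least of its $Y$-coordinates.

**Example 1.** Every array with positive entries is the array of $(1,1)$ in a race with normal states. Take states in $(\mathbb R^4)^r$ with identity covariance, one block for each coordinate of $d$. Under the grades $(k,l)$, let the mean in the block of $Y_k$ be a fixed vector of squared length $2Y_k(a,b)$ if $k\ne1$. Let the mean in the block of $X_l$ be a fixed vector of squared length $2X_l(a,b)$ if $l\ne1$. All other means are zero. Then A1 and A2 hold. If the array is rational, rational means can be found by the four-square theorem.

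We shall compare the race with a deterministic one. A *move system* is a map $d(x,y)$ from a product of two sets into $[c,D]^r$, $c>0$, such that $\lambda\cdot d$ has a saddle point for every $\lambda\in\mathbb R^r$. Here P-1 chooses $x$ and maximizes. We denote the saddle value by $\mathcal H(\lambda)$. An array, extended bilinearly to mixed actions, is a move system.

In the *deterministic race of length $N$* the position starts at $0$. At each step the players choose $x$ and $y$ openly, in a fixed order, and $d(x,y)$ is added to the position. The payoff to P-1 is $\underline X$ at the first step at which $\underline Y\ge N$. Each step increases both $\underline X$ and $\underline Y$ by an amount in $[c,D]$. Hence there are at most $N/c+1$ steps, and backward induction gives a value $V_N$. When convenient we let play continue after the payoff is fixed.

**Lemma 1.** *Let $e_t$ be an adapted vector process with $e_0=0$, $|e_{t+1}-e_t|\le\Delta$ and $E[e_t\cdot(e_{t+1}-e_t)\mid\text{past}]\le0$. Then*
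$$\Pr\Big(\max_{t\le T}|e_t|\ge\gamma\Big)\le\Delta^2T/\gamma^2 .$$
*If the process is deterministic, then $|e_t|\le\Delta\sqrt t$.*

*Proof.* The process $|e_t|^2+\Delta^2(T-t)$, $t\le T$, is a nonnegative supermartingale. ∎

**Lemma 2.** *There is a number $\kappa>0$, depending only on the function $\mathcal H$, such that*
$$|V_N-\kappa N|\le C\sqrt N\tag{1}$$
*for all positive integers $N$ and both orders of moves. The constant $C$ is computable from $c,D,r$.*

*Proof.* Take two move systems with values in $[c,D]^r$ and the same $\mathcal H$, each with either order of moves. Denote their values by $V_N$ and $V'_N$. We claim that for every positive integer $J$
$$|V'_{JN}-JV_N|\le CJ\sqrt N.\tag{2}$$

P-1 plays the second race in blocks of $J$ steps. Beside it he runs a fictitious play of the first race, the *guide*, at one step per block. In the guide he follows a strategy guaranteeing $V_N-1$. Let $z$ be the real position, $\bar z$ that of the guide, and $e=z-J\bar z$.

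At the start of a block he puts $\lambda=-e$. In the real race he uses his saddle move for $\lambda$ throughout the block. In the guide he gives the fictitious P-2 the saddle move for $\lambda$. The increments then satisfy $\lambda\cdot\Delta z\ge J\mathcal H(\lambda)$ and $\lambda\cdot\Delta\bar z\le\mathcal H(\lambda)$, whatever the orders of moves. Thus $e\cdot\Delta e\le0$ and $|\Delta e|\le JD\sqrt r$. By Lemma 1, when the guide stops,
$$\underline X(z)\ge JV_N-\gamma,\qquad\underline Y(z)\le JN+\gamma,$$
where $\gamma=JD\sqrt{r(N/c+1)}+J(D+1)$. If the real race has already stopped, it did so at most $\gamma/c$ steps earlier. In any case its payoff is at least $JV_N-\gamma-D\gamma/c$.

P-2 proceeds in the same way with $\lambda=e$ and a guide strategy guaranteeing $V_N+1$. He reaches a position with $\underline X\le JV_N+\gamma$ and $\underline Y\ge JN-\gamma$, and the real race stops at most $\gamma/c+1$ steps later. This proves (2).

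Comparing both $V_N$ and $V'_{N'}$ with $V'_{NN'}$, we get
$$|V_N/N-V'_{N'}/N'|\le C(N^{-1/2}+N'^{-1/2}).$$
So $V_N/N$ converges to a limit $\kappa\ge c/D$, common to the two systems, and (1) follows. ∎

For a rational array, $V_N$ is a finite alternation of suprema and infima of semialgebraic functions. It is therefore computable by quantifier elimination [3]. By (1), $\kappa$ can be computed to any prescribed accuracy.

We return to the real race, and let $c$ and $D$ bound the divergences of all pairs of grades. Call a strategy of P-2 *veiled* if, for every history and all $j,l$,
$$\prod_{\nu\le t}\tau_l(b_\nu\mid\xi_{\nu-1})\ \ge\ \frac1{m_2n}\prod_{\nu\le t}\tau_j(b_\nu\mid\xi_{\nu-1}).$$
The definition for P-1 is symmetric. Fix $(i,j)$ and put $z_t=\sum_{\nu\le t}d(a_\nu,b_\nu)$.

**Lemma 3.** *For each $\varepsilon>0$ there is a constant $C$ such that, for all large $n$ and all strategies, the following holds with $\Pr_{ij}$-probability at least $1-\varepsilon$. For all $t\le2n/c$,*
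$$\log H_1(t)\le-\underline X(z_t)+C\sqrt n,$$
*and, if P-2's strategy is veiled,*
$$\log H_1(t)\ge-\underline X(z_t)-C\sqrt n.$$
*The symmetric statement holds for $H_2$ and $\underline Y$.*

*Proof.* Let $\pi$ be P-1's posterior at time $t$. For $l\ne j$,
$$R_l=\frac{\pi(l)}{\pi(j)}=\frac{p_{il}}{p_{ij}}\ \prod_{\nu\le t}\frac{\tau_l(b_\nu\mid\xi_{\nu-1})}{\tau_j(b_\nu\mid\xi_{\nu-1})}\ \prod_{\nu\le t}\frac{f_{il}(s_\nu;a_\nu,b_\nu)}{f_{ij}(s_\nu;a_\nu,b_\nu)}.$$
The first product is a nonnegative supermartingale starting at $1$. So with probability at least $1-1/n$ it never exceeds $n$. For a veiled strategy it is also at least $1/(m_2n)$.

The logarithm of the second product is $-X_l(z_t)$ plus a martingale whose increments have bounded variance. By Kolmogorov's inequality, with the required probability,
$$\log R_l\le-X_l(z_t)+C_1\sqrt n$$
for all $l\neq j$ and $t\le2n/c$. In the veiled case we have also $\log R_l\ge-X_l(z_t)-C_1\sqrt n$.

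Put $R=\sum_{l\ne j}R_l$ and $\delta=1-\pi(j)\le\min(1,R)$. Fano's inequality gives $H_1\le\delta\log(em_2/\delta)$, which is increasing in $\delta\in(0,1]$. Since $\underline X(z_t)=O(n)$, the upper bound follows.

For the lower bound we use
$$H_1\ge1-\max\pi\ge\min(\pi(j),\pi(l))=\frac{\min(1,R_l)}{1+R},$$
with $l$ attaining $\underline X(z_t)$, and note that $1+R\le m_2e^{C_1\sqrt n}$. ∎

### 2.2. Existence of the critical ratio.

Let $\kappa_{ij}$ be the number given by Lemma 2 for the array of $(i,j)$.

**Theorem 1.** *Assume A1 and A2. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$, there are strategies $\sigma^*$ and $\tau^*$ with the following properties for every $(i,j)$.*

*(a) If $n'\le\kappa_{ij}n-C\sqrt n$, then $\sigma^*$ gives $\Pr_{ij}(T_1<T_2)\ge1-\varepsilon$ against every strategy of P-2.*

*(b) If $n'\ge\kappa_{ij}n+C\sqrt n$, then $\tau^*$ gives $\Pr_{ij}(T_2<T_1)\ge1-\varepsilon$ against every strategy of P-1.*

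*Proof.* P-1 first draws a *role*. With probability $1-1/n$ it is his true grade, and otherwise it is a uniformly chosen grade. From then on he behaves as if the role were his grade. Every grade draws every role with probability at least $1/(m_1n)$, so the equivalent behavior strategy is veiled.

For $t_1=\lceil\sqrt n\rceil$ steps he plays a fixed action. He then estimates $\theta_2$ by maximizing the likelihood of the states. Suppose his role is his true grade. Each log-likelihood ratio in favor of the true $j$ is then at least $ct_1$ plus a martingale of variance $O(t_1)$. So the estimate is wrong with probability $O(1/t_1)$, whatever P-2 does.

Next he applies the guide construction of Lemma 2, with $J=1$ and $N=n$, to the array of his role and his estimate. The real position is the sum of the vectors of the actions realized after time $t_1$, and his saddle move is a mixed action. This construction does not use the opponent's current action. The inequality $e\cdot\Delta e\le0$ now holds in conditional expectation.

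By Lemmas 1 and 2, with probability at least $1-\varepsilon/2$ the guide stops at a real time $t_0\in[n/D,\ n/c+t_1+1]$ at which
$$\underline X(z_{t_0})\ge\kappa_{ij}n-C_1\sqrt n,\qquad\underline Y(z_{t_0})\le n+C_1\sqrt n.$$
Let $C_2$ be a constant for which both statements of Lemma 3 hold together with probability at least $1-\varepsilon/2$. Put $t=t_0-\lceil(C_1+C_2+1)\sqrt n/c\rceil$. On the two events, $\underline Y(z_\nu)<n-C_2\sqrt n$ for every $\nu\le t$, so $T_2>t$. Also $\underline X(z_t)\ge\kappa_{ij}n-O(\sqrt n)$, so $T_1\le t$ when $C$ is large enough. This proves (a).

For (b), P-2 uses the same three stages. He reaches a time at which
$$\underline X\le\kappa_{ij}n+C_1\sqrt n,\qquad\underline Y\ge n-C_1\sqrt n.$$
By Lemma 3 he finishes within $O(\sqrt n)$ further steps. Until then $\log H_1\ge-\kappa_{ij}n-O(\sqrt n)$, so P-1 has not finished when $C$ is large enough. ∎

**Corollary 1.** *Assume A1 and A2, and consider the lower and upper values of the payoff $\Pr(T_1<T_2)$ as $n\to\infty$. If $n'/n$ tends to a number $\alpha$ different from every $\kappa_{ij}$, both values tend to $\sum_{\kappa_{ij}>\alpha}p_{ij}$. If $n'=n-n^{2/3}$, both tend to*
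$$W=\sum_{\kappa_{ij}\ge1}p_{ij}.\tag{3}$$

### 2.3. The critical ratio when one player has two grades.

Fix an array. For mixed actions $x$ and $y$, the ratio of the two speeds of learning is
$$\rho(x,y)=\frac{\min_lX_l(x,y)}{\min_kY_k(x,y)}.$$

**Theorem 2.** *For every array with positive entries,*
$$\max_x\min_y\rho(x,y)\ \le\ \kappa\ \le\ \min_y\max_x\rho(x,y).\tag{4}$$
*The right inequality is an equality if $m_1=2$, and the left one is an equality if $m_2=2$.*

*Proof.* If P-2 repeats $y$ in the deterministic race, the final position is a multiple of $d(\bar x,y)$ for some mixed action $\bar x$. The payoff is then at most $(N+D)\max_x\rho(x,y)$. This gives the right inequality, and the left one is proved in the same way.

Let $m_1=2$, so that there is a single coordinate $Y$, and let $\bar\rho$ be the right side of (4). Let P-2 move first. P-1 answers each $y$ by an $x$ with $X_l(x,y)\ge\bar\rho\,Y(x,y)$ for all $l$. Summing over the steps gives $V_N\ge\bar\rho N$.

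If $m_2=2$, let $\underline\rho$ be the left side of (4), and let P-1 move first, as Lemma 2 permits. P-2 answers so that $X\le\underline\rho\,Y_k$ for all $k$. This gives $V_N\le\underline\rho(N+D)$. ∎

If P-2 has one action and $Y\equiv1$, the theorem reduces to Chernoff's rate $\max_x\min_lX_l(x)$.

## 3. Races in which both players have three or more grades.

### 3.1. Non-existence of an algebraic formula when each player has three grades.

By the Tarski–Seidenberg theorem [3], a set defined from semialgebraic sets by finitely many quantifiers over real variables is semialgebraic. So both sides of (4) are semialgebraic functions of the array. The same is true of any finite expression in arithmetic operations and maxima or minima over simplices. We show that $\kappa$ is not such a function. The first step is to simulate curved sets of moves by a finite array.

**Lemma 4.** *Let $P(a)=P_0+aP_1+a^2P_2$ and $Q(b)=Q_0+bQ_1+b^2Q_2$ be vector polynomials. Let P-2 choose $b\in[-2,2]$. Let P-1 either choose $a\in[-2,2]$, with result $P(a)$, or wait, with result $Q(b)$. These moves have a saddle point for every $\lambda$, and some $6\times8$ array has the same function $\mathcal H$. Each entry of that array is $P_0$ plus a fixed linear combination of $P_1,P_2$, or $Q_0$ plus a fixed linear combination of $Q_1,Q_2$.*

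*Proof.* At a saddle point P-2 minimizes $\lambda\cdot Q$ and P-1 takes his best reply. Thus
$$\mathcal H(\lambda)=\max\Big\{\max_a\lambda\cdot P(a),\ \min_b\lambda\cdot Q(b)\Big\}.$$
The polar form
$$\tilde P(a,a')=P_0+\tfrac12(a+a')P_1+aa'P_2=P(a')+\tfrac12(a-a')P'(a')$$
is symmetric and affine in each variable. Form the $4\times2$ array with columns $a'=\pm2$, two rows $\tilde P(\pm2,a')$, and two constant rows $P(\pm2)$.

Let $a^*$ maximize $\lambda\cdot P$. By first-order optimality, the mixture of columns with mean $a^*$ holds every row to at most $\lambda\cdot P(a^*)$. P-1 secures this amount by a constant row if $a^*=\pm2$. Otherwise he mixes the first two rows with mean $a^*$.

The transposed construction gives a $2\times4$ array of value $\min_b\lambda\cdot Q(b)$. Let P-1 choose one of the six rows, and let P-2 choose a column in each array. The value is the larger of the two values. ∎

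**Theorem 3.** *Let $m_1,m_2\ge3$. On the set of positive $6\times8$ arrays, $\kappa$ is not a semialgebraic function. Hence $\kappa$ is semialgebraic for all sizes of the action sets if and only if $\min(m_1,m_2)=2$.*

*Proof.* Repeating a coordinate does not change the deterministic race, so we may take $m_1=m_2=3$. For $t\ge4/3$ put
$$\psi(t)=\sqrt{t(t-1)},\qquad\beta(t)=\tfrac54-\psi'(t).$$
Then $\psi(4/3)=2/3$ and $\psi'^2=1+1/(4t(t-1))$. So $\beta$ increases from $\beta(4/3)=0$ and stays below $1/4$. Put $\beta=0$ on $[0,4/3]$. For $h\in(4/3,2)$ let
$$\Omega(h)=\int_{4/3}^h\beta^2\,dt=\frac{41}{16}\Big(h-\frac43\Big)-\frac52\Big(\psi(h)-\frac23\Big)+\frac14\log\frac{4(h-1)}h.\tag{5}$$
Because of the logarithm, $\Omega$ is not semialgebraic.

*An auxiliary game.* Fix $h$, a number $\omega>0$ and a large $K$. A point $(u,v,w)$ starts at $(\psi(h)+1/K,\ h-1,\ -\omega)$ and moves for $n$ steps of duration $h/n$. At each step P-2 chooses $b\in[-2,2]$, and P-1 either *waits* or *dashes* with some $a\in[-2,2]$. The velocity is
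$$(b-\tfrac54,\ -1,\ b^2)\ \text{ if he waits},\qquad(a,\ -a^2,\ -K^3)\ \text{ if he dashes}.$$
The final payoff is $\max(v/2,\,Kw)-|u|$. Below, $t$ denotes the remaining time, and $o(1)$ refers to $n\to\infty$.

We claim the following for every sufficiently large $K$. If $\omega<\Omega(h)$, P-1 can keep the payoff above a positive constant for all large $n$. If $\omega>\Omega(h)$, P-2 can keep it below a negative constant for all large $n$.

*The case $\omega<\Omega(h)$.* Put $\eta=\min(1/3,\ \Omega(h)-\omega)$. P-1 waits until the first step at which $t\ge4/3$ and $u\le\psi(t)-\eta$. At that step $u\ge0$ for large $n$. He then dashes with the constant $a=-u/t$ to the end. The first coordinate ends at $0$, and the second ends at $(\psi(t)^2-u^2)/t\ge\eta/3$. So the payoff is at least $\eta/6$.

If no such step occurs, he waits throughout, and for all $t\in[4/3,h]$
$$\int_t^h(b-\beta)=u(t)-\psi(t)-1/K\ge-\eta-1/K-o(1).$$
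Multiplying by $\beta'(t)\ge0$ and integrating gives
$$\int_{4/3}^h\beta\,(b-\beta)\ge-\tfrac14(\eta+1/K)-o(1).$$
Since $b^2\ge\beta^2+2\beta(b-\beta)$, the final $w$ is at least
$$\Omega(h)-\omega-\tfrac12(\eta+1/K)-o(1)\ge\eta/4.$$
As $|u|\le9$, the payoff is at least $K\eta/4-9\ge1$.

*The case $\omega>\Omega(h)$.* P-2 plays $b=\beta(t)$ until the total duration of the dashes exceeds $K^{-2}$. If that happens, he switches to $b=5/4$ for good. Put
$$\Phi(t,u,v)=\min_{|q|\le2}\ (v-qu+tq^2/4).$$

Without dashes, the limiting path has $v=t-1$. It has $u=\psi(t)+1/K$ for $t\ge4/3$, and $u=\frac54t-1+1/K$ for $t\le4/3$. Taking $q=2\psi(t)/t\in[1,2]$ on the first part and $q=1$ on the second, we find $\Phi\le-1/K$ along this path. Up to the switch, the actual $(u,v)$ is within $O(K^{-2})+o(1)$ of the path, so $\Phi\le-1/(2K)$.

After the switch, each function $v-qu+tq^2/4$ changes at the rate $-(a+q/2)^2$ or $-1-q^2/4$. So $\Phi$ cannot increase. Thus at the end, in either case,
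$$v-2|u|=\Phi(0,u,v)\le-1/(2K).$$
The final $w$ is at most $8-K$ if the switch occurred, and at most $\Omega(h)-\omega+o(1)$ otherwise. This proves the claim.

*Passage to a race.* For a pair of moves, let $(\bar u,\bar v,\bar w)$ be the starting point plus $h$ times the velocity. For large $L$ define a move system by
$$(X_1,X_2;\ Y_1,Y_2)=(L+\bar u,\ L-\bar u;\ \ L-\bar v/2,\ L-K\bar w).$$
After $n$ steps, $\underline X-\underline Y$ is $n$ times the auxiliary payoff. In one step it changes by an amount bounded independently of $L$. The race of length $N=\lceil Ln\rceil$ stops at step $n+O(n/L)+O(1)$. So its payoff is
$$N+n\cdot(\text{auxiliary payoff})+O(n/L)+O(L),$$
with constants independent of $n$ and $L$. Hence, for all large $K$ and then all large $L$, we have $\kappa>1$ if $\omega<\Omega(h)$, and $\kappa<1$ if $\omega>\Omega(h)$.

By Lemmas 2 and 4, this $\kappa$ is that of a $6\times8$ array whose entries are semialgebraic in $(h,\omega,K,L)$ and positive for large $L$. Suppose $\kappa$ were semialgebraic. Then so would be the set of $(h,\omega)$ such that, for all large $K$ and then all large $L$, $\kappa>1$. The supremum of its section at $h$ is $\Omega(h)$, which contradicts (5). The last assertion of the theorem follows from Theorem 2. ∎

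### 3.2. Undecidability when the states are normally distributed.

Let $\|\cdot\|$ denote the $\ell_1$ norm on $\mathbb R^6$ and the induced norm of matrices. Take vectors $e,g\in\mathbb R^6$ and matrices $M_1,\dots,M_p$ with
$$\|e\|\le1,\qquad\max_k|g_k|\le1,\qquad\|M_i\|\le1.\tag{6}$$
Call these data *nonnegative* if $g\cdot M_{i_T}\cdots M_{i_1}e\ge0$ for every finite sequence $i_1,\dots,i_T$, including the empty one.

**Proposition 1.** *For data satisfying (6) there is a positive array with $m_1=3$ and $m_2=18$ such that $\kappa=1$ if the data are nonnegative, and $\kappa<1$ otherwise. Its size depends only on $p$, and its entries are explicit polynomials in the data with integer coefficients.*

The idea is that P-1 holds a vector in one of two stores. By threatening to freeze a store, P-2 makes him carry the whole vector back and forth. On each trip it is multiplied by a matrix of P-2's choice.

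*Proof. Construction.* Consider variables $\mu,\varphi,w\in\mathbb R$ and $u,v\in\mathbb R^6$, all starting at $0$. A *control* is a point $(\zeta,\eta)$ of the polytope
$$\Pi=\{\zeta\in\mathbb R^6:\|\zeta\|\le13\}\times[-14,14].$$
We always have $\dot w=\eta$. The other velocities depend on P-2's action as follows.

| action of P-2 | $\dot\mu$ | $\dot\varphi$ | $\dot u$ | $\dot v$ |
|---|---|---|---|---|
| load | $1$ | $0$ | $e-\zeta$ | $\zeta$ |
| letter $i$, $1\le i\le p$ | $0$ | $1$ | $-\zeta$ | $M_i\zeta$ |
| back | $0$ | $-1$ | $-\zeta$ | $\zeta$ |
| hold $u$ | $0$ | $0$ | $0$ | $\zeta$ |
| hold $v$ | $0$ | $0$ | $-\zeta$ | $0$ |

An action of P-1 is a map from P-2's actions to the vertices of $\Pi$. Let $\mathcal L_1$ and $\mathcal L_2$ be the following lists of 8 and 9 linear forms:
$$\mathcal L_1:\quad u_1,\dots,u_6,\quad-\textstyle\sum_ku_k,\quad\varphi+\mu;$$
$$\mathcal L_2:\quad v_1,\dots,v_6,\quad-\textstyle\sum_kv_k,\quad2\mu-\varphi,\quad g\cdot u.$$
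Let $G_k$ be the minimum of the forms in $\mathcal L_k$. If the first seven forms of $\mathcal L_1$ are at least $-\delta$, then $\delta\ge0$ and $\|u\|=\sum u_k+2\sum u_k^-\le13\delta$. The same argument applies to $v$. Hence
$$G_1\le-\|u\|/13,\qquad G_2\le-\|v\|/13.\tag{7}$$
In particular,
$$G_1=0\iff u=0,\ \varphi\ge-\mu;\qquad G_2=0\iff v=0,\ \varphi\le2\mu,\ g\cdot u\ge0.\tag{8}$$

With $t$ the elapsed time, the coordinates of the race are
$$Y_1=56t-w,\qquad Y_2=56t+w,\qquad X_\ell=Y_k+\ell\quad(\ell\in\mathcal L_k,\ k=1,2).$$
The array consists of their velocities. Every form changes at a rate at most $14$ in absolute value, so all entries lie in $[28,84]$. Since $\underline X=\min(Y_1+G_1,\ Y_2+G_2)$, we have
$$\underline X-\underline Y\le\max(G_1,G_2)\le0,\tag{9}$$
and the first inequality is an equality when $w=(G_1-G_2)/2$. Thus $\kappa\le1$. We use the deterministic race in which P-2 moves first.

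*Suppose the data are not nonnegative.* Choose a sequence with $g\cdot M_{i_T}\cdots M_{i_1}e=-\beta<0$. Put
$$\delta=\frac{\beta}{8T+2},\qquad q=\Big\lfloor\frac N{100(10T+3)}\Big\rfloor .$$
P-2 plays *load* for $q$ steps and *back* for $2q$ steps. Then, for $\nu=1,\dots,T$, he plays *letter* $i_\nu$ for $5q$ steps and *back* for $5q$ steps. After that he plays *hold* $u$ for good. The schedule has $(10T+3)q$ steps, so it ends before $\underline Y$ reaches $N$. After loading, $\mu=q$. He departs from the schedule in two cases.

- At the end of a run of *back* we have $\varphi=-2q$. If then $\|v\|>\delta q$, he plays *hold* $v$ for good. From then on $G_1\le-q$ and, by (7), $G_2\le-\delta q/13$.
- At the end of a run of a letter we have $\varphi=3q$. If then $\|u\|>\delta q$, he plays *hold* $u$ for good. From then on $G_2\le-q$ and $G_1\le-\delta q/13$.

Suppose neither case occurs. The sum $u+v$ equals $qe$ after loading and is conserved under *back*. Under letter $i$ the vector $M_iu+v$ is conserved. So if a run of letter $i$ takes $(u,v)$ to $(u',v')$, then
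$$u'+v'=M_i(u+v)+(I-M_i)(v+u'),$$
and the last term has norm at most $4\delta q$. At the end of the schedule it follows that
$$\|u-qM_{i_T}\cdots M_{i_1}e\|\le(4T+1)\delta q=\beta q/2 .$$
From then on $G_2\le g\cdot u\le-\beta q/2$ and $G_1\le-q$.

In every case (9) gives $V_N\le N+84-c'q$, with $c'>0$ independent of $N$. Hence $\kappa<1$.

*Suppose the data are nonnegative.* P-1 may play in continuous time, as follows. Given a mixed action $y$, he divides the step into consecutive intervals of lengths $y(b)$, and treats $b$ as being played on its interval. The average of his controls over each interval lies in $\Pi$. So some product distribution on his actions has these averages as the means of its marginals. As the velocities are affine in the control, this mixed action produces the same displacement.

He keeps $w=(G_1-G_2)/2$ at all times, which is possible because this function is $14$-Lipschitz in time. Let $t^*$ be the time at which $\underline Y=N$. By (9), it suffices to obtain $G_1=0$ or $G_2=0$ at $t^*$, for then $V_N\ge N$.

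Let $\mathcal C$ be the convex cone generated by all the vectors $M_{i_T}\cdots M_{i_1}e$. Then $e\in\mathcal C$, $M_i\mathcal C\subset\mathcal C$, and $g\cdot u\ge0$ for $u\in\mathcal C$. Put $\chi=\max(0,\min(\varphi,\mu))$. At first P-1 maintains
$$u,v\in\mathcal C,\qquad\|u\|\le\mu-\chi,\qquad\|v\|\le\chi.\tag{10}$$
For this he uses

- $\zeta=e$ under *load* while $\varphi>\mu$;
- $\zeta=u/(\mu-\chi)$ under a letter while $0\le\varphi<\mu$;
- $\zeta=-v/\chi$ under *back* while $0<\varphi\le\mu$;
- $\zeta=0$ otherwise.

These controls are piecewise constant and have norm at most $1$. A store whose bound in (10) decreases is shrunk in proportion to the bound. A store whose bound increases receives elements of $\mathcal C$ at a rate of norm at most $1$. So (10) is preserved.

He continues until the time $t_0\le t^*$ at which $N-\underline Y=28\mu$. Put $\mu_0=\mu(t_0)$. Since $\underline Y$ grows at a rate in $[42,70]$,
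$$\mu_0/4\le t^*-t_0\le\mu_0 .$$
Thus $\varphi$ changes by at most $\mu_0$ in the remaining time. Once $u=0$, he can keep it so by taking $\zeta=e$ under *load* and $\zeta=0$ otherwise. Once $v=0$ and $u\in\mathcal C$, he can keep both conditions by taking $\zeta=0$. There are three cases.

(i) If $\varphi(t_0)\ge\mu_0$, then $u(t_0)=0$ by (10), and $\varphi(t^*)\ge0$. He obtains $G_1=0$ by (8).

(ii) If $\varphi(t_0)\le0$, then $v(t_0)=0$, and $\varphi(t^*)\le\mu_0$. He obtains $G_2=0$.

(iii) Otherwise $-\mu_0\le\varphi(t^*)\le2\mu_0$, so both conditions on $\varphi$ in (8) hold at $t^*$. It is enough to empty either store while keeping $u\in\mathcal C$. Until one store is empty, he plays as follows. Under *hold* $u$ he takes $\zeta=-12v/\|v\|$. Under every other action he takes $\zeta=12u/\|u\|$, adding $e$ if the action is *load*.

The vector $u$ then remains a nonnegative multiple of $u(t_0)$. Actions other than *hold* $u$ last at most $\|u(t_0)\|/12\le\mu_0/12$ in all, and they increase $\|v\|$ by at most $\frac{13}{12}\|u(t_0)\|$. Since $\|u(t_0)\|+\|v(t_0)\|\le\mu_0$, *hold* $u$ lasts at most $2\mu_0/12$. So a store is empty by the time $t_0+\mu_0/4\le t^*$.

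In all cases $V_N\ge N$, and therefore $\kappa=1$. ∎

We now use the undecidability of the modified Post correspondence problem [7]. An instance consists of pairs $(\alpha_i,\beta_i)$, $1\le i\le p$, of nonempty words in the digits $1,2$. No algorithm decides whether
$$\alpha_1\alpha_{i_1}\cdots\alpha_{i_T}=\beta_1\beta_{i_1}\cdots\beta_{i_T}$$
for some finite sequence, possibly empty. The translation of this problem into matrices goes back to Paterson [13]. The squaring used below is familiar from the theory of probabilistic automata [5].

**Theorem 4.** *Consider the races with $m_1=3$, $m_2=18$, finite action sets, a rational prior, and normal states with identity covariance and rational means.*

*(a) No algorithm decides whether $\kappa_{11}=1$ or $\kappa_{11}<1$, even when one of these is known to hold.*

*(b) For any fixed $\varepsilon<1/2$, no algorithm computes within $\varepsilon$ the limiting value $W$ of the race with $n'=n-n^{2/3}$.*

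*Proof.* Read the two concatenated words as decimal integers $P$ and $Q$. Appending the $i$-th pair changes $P$ and $Q$ by affine maps with integer coefficients. So it acts on the vector $(P^2,PQ,Q^2,P,Q,1)$ by an integer matrix $M_i$. Let $e$ be the vector of the first pair, and let $g=(1,-2,1,0,0,-1)$. Then
$$g\cdot M_{i_T}\cdots M_{i_1}e=(P-Q)^2-1,$$
which is negative exactly when the two words are equal. Dividing $e$, $g$ and the $M_i$ by positive integers gives (6) without changing any sign.

By Proposition 1 and Example 1 we can therefore construct a race of the stated kind in which $\kappa_{11}<1$ if the instance has a solution, and $\kappa_{11}=1$ otherwise. This proves (a).

For (b), choose the prior so that $1-p_{11}<1/2-\varepsilon$. By (3), $W<1/2-\varepsilon$ if there is a solution, and $W>1/2+\varepsilon$ otherwise. An approximation within $\varepsilon$ would distinguish the two cases. ∎

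The same construction excludes formulas containing exponentials and logarithms. Wilkie's theorem [17] states that a subset of $\mathbb R$ defined by a first-order formula in $+,\times,<,\exp$ and real constants is a finite union of points and intervals.

**Corollary 2.** *For $m_1=3$, $m_2=18$ and certain fixed action sets, no such formula defines $\kappa$ as a function of the array.*

*Proof.* Take $p=1$, and use three coordinates of $\mathbb R^6$, the others being zero. Let $3M_1$ be the linear map sending $(T^2,T,1)$ to $((T+1)^2,T+1,1)$, and let $e=(0,0,1)$. For $s\ge0$ let
$$g=(1,\ -2s,\ s^2-\tfrac1{16})/(1+s)^2.$$
Then (6) holds, and $g\cdot M_1^Te$ has the sign of $(T-s)^2-1/16$. By Proposition 1, $\kappa=1$ exactly when $s$ is at distance at least $1/4$ from every nonnegative integer. The array depends rationally on $s$, and this set has infinitely many components. ∎

## 4. Notes and remarks.

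The difference between two grades and three has a simple source. To keep the opponent from finishing, a player must keep one false grade plausible. With two grades there is only one candidate, and his aim is a convex condition on the frequencies of the actions. With three he may postpone the choice between two candidates. Both constructions of section 3 depend on keeping this choice open.

Theorem 4 is consistent with the approximation (1). If $\kappa_{ij}$ differs from a given rational ratio, a long enough computation on a rational array finds the asymptotic winner. What cannot be decided is whether the players are exactly matched. The head start $n^{2/3}$ turns that question into a difference of nearly $1$ in the probability of winning.

Several questions are not settled here. We have not found the probability of winning inside the window $|n'-\kappa n|=O(\sqrt n)$. We do not know whether $\kappa=1$ is decidable when each player has three grades. The strategies of Theorem 1 depend on the level $n$. Finally, that theorem does not cover Markov states, uninformative pairs of actions, or action sets depending on the grade, all of which occur in [8]. The negative results apply to every wider class of races that contains ours.
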